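\documentclass[10pt]{amsproc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\relint}{\mathsf{ri}\,}
\newcommand{\relb}{\mathsf{rb}\,}
\newcommand{\conv}{\mathsf{co}\,}
\newcommand{\den}{\mathrm{den}}
\newcommand{\free}{{\bf F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\D}{\mathscr{D}_\Phi}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\dmu}{\,{\rm d}\mu}

\begin{document}

\title[Strict coherence, endomorphisms and complexity]{Strict coherence on finitely presented MV-algebras: endomorphisms and complexity}
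\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flaminio proved that a book on finitely many formulas of \luk\ logic is strictly coherent exactly when it extends to some faithful state of the free MV-algebra. We show that for rational books one state is enough: such a book is strictly coherent iff it is obtained from the Lebesgue state through an injective endomorphism. Real books require finite convex combinations of the states so obtained, and we find the exact number of terms. With a piecewise uniform state in place of the Lebesgue state, the theorem holds for every finitely presented MV-algebra whose polyhedron is connected and has constant index, a condition on denominators. In all other nontrivial finitely presented MV-algebras it fails for every faithful state. We also prove that deciding the strict coherence of a finite rational book is $\Theta_2^p$-complete, so that it admits no NP-algorithm unless $\mathrm{NP}=\mathrm{coNP}$.
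\end{abstract}

\maketitle

\section{Introduction and motivation.}\label{sec:intro}

In de Finetti's account of probability \cite{deF}, degrees of belief are prices, and they are tested by betting. A bookmaker announces a {\em book}, that is, a price $\beta_i\in[0,1]$ for each of finitely many events $a_1,\ldots,a_k$. A gambler answers with {\em stakes} $\sigma_1,\ldots,\sigma_k$ of either sign. Once a valuation $w$ has settled the events, the bookmaker is left with the {\em balance}
\begin{equation}\label{eq:balance}
\sum_{i=1}^k\sigma_i(\beta_i-w(a_i)).
\end{equation}
The book is {\em coherent} if no stakes make the balance negative at every $w$. For boolean events, de Finetti identified the coherent books with the restrictions of finitely additive probabilities.

A coherent bookmaker may still be exposed to a bet which he can lose and cannot win. Shimony \cite{Shi} and Kemeny \cite{Kem} proposed to exclude this as well. Accordingly, a book is {\em strictly coherent} if all stakes which make \eqref{eq:balance} negative at some valuation make it positive at another.

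Both notions make sense when valuations range over $[0,1]$, as they do in \luk\ logic. Events are then elements of an MV-algebra, and probabilities are replaced by {\em states} \cite{Mu95}. Mundici \cite{MuBook} and K\"uhr and Mundici \cite{KuMu} proved that the coherent books are the restrictions of states. Strict coherence corresponds to {\em faithful} states, those which vanish only at $0$. This was shown by Flaminio, Hosni and Montagna \cite{FHM} for finite-dimensional MV-algebras, and by Flaminio \cite[Theorem 4.8]{Fl} for the free $n$-generated MV-algebra $\free_n$. The latter paper, which is our starting point, contains two further characterizations. The strictly coherent books form the relative interior of the polytope of coherent books, and the rational ones can be recognized through provability in \luk\ logic, by means of formulas describing that polytope and its boundary. The encoding of coherence by formulas was developed further in \cite{FU}. Two problems are raised at the end of \cite{Fl}: to treat finitely presented MV-algebras, and to find an NP-algorithm for strict coherence. Plain coherence is NP-complete by \cite{BF}, whose proof was corrected in \cite{FLN}.

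The bare existence of a faithful extension is a matter of convexity. It has a counterpart in mathematical finance: by a theorem of Riedel \cite[Theorem 2.3]{Rie}, prices for finitely many nonnegative continuous payoffs on a Polish space are free of arbitrage iff they are expectations under a measure of full support. In all these results the state is chosen anew for each book, with no constraint coming from the logic. Now $\free_n$ has a distinguished faithful state, the {\em Lebesgue state} $\lambda$, which gives each formula its average truth value over $[0,1]^n$. Our main theorem shows that this one state accounts for all rational strictly coherent books. Precisely, a rational book $\beta$ on formulas $\varphi_1,\ldots,\varphi_k$ in $n$ variables is strictly coherent iff there is a substitution $h$ in the same variables, turning no unprovable formula into a provable one, such that
$$
\beta_i=\lambda(h(\varphi_i))\qquad(i=1,\ldots,k).
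$$
We arrange our results along the three lines of \cite{Fl}.
\vspace{.2cm}

\noindent{\em Geometry}: in Section \ref{sec:geo} we record that the description by the relative interior is valid over every nontrivial MV-algebra, and we restate it as the equality of two dimensions. This step is elementary, and serves the other two.
\vspace{.2cm}

\noindent{\em Measure}: in Section \ref{sec:states} we first extend the faithful state characterization to every MV-algebra which has a faithful state, hence to all nontrivial finitely presented ones. We then prove the representation by substitutions for each finitely presented algebra whose polyhedron is connected and has {\em constant index}, meaning that the greatest common divisor of the denominators of rational points is the same in all nonempty open subsets. Any piecewise uniform state can play the role of $\lambda$. A book with real prices needs a convex combination of exactly $r$ of the resulting states, where $r$ is the dimension over $\Q$ of the span of $1,\beta_1,\ldots,\beta_k$ (Theorem \ref{thm:main}). Both conditions on the polyhedron are necessary (Theorem \ref{thm:converse}).
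\vspace{.2cm}

\noindent{\em Logic}: in Section \ref{sec:log} we reduce the strict coherence of a rational book on $k$ events, over any finitely axiomatized theory, to $2k$ provability tests on formulas computable in polynomial time. The problem is $\Theta_2^p$-complete, and we locate it exactly in the boolean hierarchy for each fixed $k$ (Theorem \ref{thm:complexity}). Thus the algorithm sought in \cite{Fl} does not exist unless $\mathrm{NP}=\mathrm{coNP}$, and $2k$ is the least possible number of nonadaptive tests unless the polynomial hierarchy collapses.
\vspace{.2cm}

We begin with the facts on MV-algebras and polyhedra that the proofs require.

\section{Preliminaries.}\label{sec:prel}

Our references for MV-algebras are \cite{CDM,Mu11}. The standard algebra $[0,1]_{MV}$ has operations $x\oplus y=\min\{1,x+y\}$ and $\neg x=1-x$, from which one obtains $x\odot y=\max\{0,x+y-1\}$, $x\to y=\neg x\oplus y$ and the lattice operations. Until Section \ref{sec:log}, all MV-algebras are nontrivial.

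A {\em valuation} of an MV-algebra ${\bf A}$ is a homomorphism into $[0,1]_{MV}$. The valuations form a nonempty compact Hausdorff space $X_{\bf A}$. Each $a\in A$ defines a continuous function $\hat a(w)=w(a)$, and the sets $\{\hat a>0\}$ form a base of the topology \cite[Chapter 4]{Mu11}. A {\em state} is a map $s:A\to[0,1]$ with $s(1)=1$ and $s(a\oplus b)=s(a)+s(b)$ whenever $a\odot b=0$. By the Kroupa--Panti theorem \cite{Kr,Pa}, the states are exactly the maps $a\mapsto\int\hat a\dmu$, with $\mu$ a regular Borel probability measure on $X_{\bf A}$. The measure of a faithful state $s$ is positive on every nonempty open set $U$: if $\emptyset\neq\{\hat a>0\}\subseteq U$, then $\mu(U)\geq s(a)>0$.

We write $\mathsf{co}$, $\mathsf{ri}$ and $\mathsf{rb}$ for convex hull, relative interior and relative boundary, and $\|\cdot\|$ for the maximum norm.

\subsection{Rational polyhedra, $\Z$-maps and denominators.}
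All simplexes and triangulations below have rational vertices, and a {\em polyhedron} is a finite union of such simplexes. The least common denominator of the coordinates of a rational point $x$ is denoted by $\den(x)$. A simplex of $\R^n$ is {\em regular} if the vectors $\den(v)(v,1)$, for $v$ a vertex, are part of a basis of $\Z^{n+1}$. A triangulation is regular if its simplexes are. A {\em $\Z$-map} on a polyhedron is a map into some $\R^m$ which is affine with integer coefficients on each simplex of some triangulation. If $\eta$ is a $\Z$-map and $x$ is rational, then $\den(\eta(x))$ divides $\den(x)$.

For a nonempty polyhedron $\Pol\subseteq[0,1]^n$, let $\M(\Pol)$ be the MV-algebra of $\Z$-maps from $\Pol$ to $[0,1]$. Up to isomorphism these are the finitely presented MV-algebras \cite[Theorem 6.3]{Mu11}, and $\free_n=\M([0,1]^n)$. The valuations of $\M(\Pol)$ are the evaluations at points of $\Pol$. Its endomorphisms are the maps $f\mapsto f\circ\eta$, with $\eta:\Pol\to\Pol$ a $\Z$-map \cite{MaSpa}. Such an endomorphism is clearly injective when $\eta$ is onto.

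\begin{lem}[{\cite[Chapters 2 and 3]{Mu11}, \cite[\S2]{Cab}}]\label{lem:triang}
Let $\Pol$ be a polyhedron.
\begin{enumerate}
\item Given finitely many polyhedra contained in $\Pol$ and finitely many $\Z$-maps on $\Pol$, there is a regular triangulation of $\Pol$ such that each of the polyhedra is a union of simplexes and each of the maps is affine on every simplex.
\item Let $\Delta$ be a regular triangulation of $\Pol$. Assign to each vertex $v$ a rational point of $\R^m$ whose denominator divides $\den(v)$. The extension of this assignment which is affine on every simplex of $\Delta$ is a $\Z$-map.
\end{enumerate}
\end{lem}

We shall need coordinates on a simplex which respect denominators.

\begin{lem}\label{lem:chart}
Let $T\subseteq\R^n$ be an $m$-simplex with affine hull $H$. There are an integer $q_T\geq1$ and an affine bijection $\xi_T:H\to\R^m$ for which the following conditions hold:
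\begin{enumerate}
\item A point $x\in H$ is rational iff $\xi_T(x)$ is, and then $\den(x)=q_T\,\den(\xi_T(x))$.
\item Let $U$ be a nonempty open subset of $H$. For every sufficiently large multiple $N$ of $q_T$, some point of $U$ has denominator dividing $N$. In particular, $q_T$ is the greatest common divisor of the denominators of the rational points of $U$.
\item If $B\subseteq H$ is a polyhedron and $\zeta:\xi_T(B)\to\R^m$ is a $\Z$-map, then $\xi_T^{-1}\circ\zeta\circ\xi_T$ is a $\Z$-map on $B$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The integer points in the linear span of $H\times\{1\}$ form a lattice $\Lambda$ of rank $m+1$. Their last coordinates form a group $q_T\Z$ with $q_T\geq1$, so $\Lambda$ has a basis $(w_0,q_T),(w_1,0),\ldots,(w_m,0)$. Define $\xi_T(x)=(y_1,\ldots,y_m)$ by
$$
q_T\,(x,1)=(w_0,q_T)+\sum_{i=1}^m y_i\,(w_i,0).
$$
For a positive integer $N$, we have $Nx\in\Z^n$ iff $N(x,1)\in\Lambda$, and this holds iff $q_T$ divides $N$ and $(N/q_T)\xi_T(x)\in\Z^m$. This gives (1).

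\noindent(2) The open set $\xi_T(U)$ meets $\frac1M\Z^m$ for all large $M$. Now apply (1), and use two consecutive values of $M$ for the last assertion.

\noindent(3) The composite map is affine on the simplexes of some triangulation of $B$, which we may take regular by Lemma \ref{lem:triang}(1). By (1), it sends each vertex $v$ to a point whose denominator divides $\den(v)$. Hence Lemma \ref{lem:triang}(2) applies.
\end{proof}

\begin{definition}
The {\em index} of a nonempty open subset of a polyhedron $\Pol$ is the greatest common divisor of the denominators of its rational points. We say that $\Pol$ has {\em constant index} if all these subsets have the same index.
\end{definition}

In any triangulation of $\Pol$, the maximal simplexes cover $\Pol$, and their relative interiors are open in $\Pol$ and have dense union. By Lemma \ref{lem:chart}, therefore, $\Pol$ has constant index $q$ iff $q_T=q$ for every maximal simplex $T$. For $q=1$ this is the {\em strong regularity} of Cabrer and Mundici \cite{CaMu}, which also occurs, together with connectedness, in Cabrer's description of the finitely generated subalgebras of free algebras \cite{Cab}. Having constant index depends only on the algebra $\M(\Pol)$, because a point has denominator $d$ iff the corresponding valuation takes exactly $d+1$ values.

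\begin{example}\label{ex:index}
Every convex polyhedron is connected and has constant index. So does every connected polyhedron of $\R^n$ which is the closure of its interior. The image of a cube under a $\Z$-map is connected and has constant index $1$, since the preimage of a nonempty open set contains two points with coprime denominators. This last class accounts for all finitely generated subalgebras of the algebras $\free_n$. In contrast, $([0,1]\times\{0\})\cup(\{1/2\}\times[0,1])$ is connected but has open subsets of index $1$ and of index $2$.
\hfill$\Box$
\end{example}

\section{The geometry of strict coherence over an MV-algebra.}\label{sec:geo}

Let $\Phi=(a_1,\ldots,a_k)$ be a finite list of elements of ${\bf A}$, repetitions being allowed. We regard a book on $\Phi$ as a point $\beta\in[0,1]^k$, and say that a state $s$ {\em extends} $\beta$ if $s(a_i)=\beta_i$ for all $i$. Put
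$$
F=(\hat a_1,\ldots,\hat a_k):X_{\bf A}\to[0,1]^k,\qquad \D=\conv F(X_{\bf A}).
$$
The balance \eqref{eq:balance} is then $\sigma\cdot(\beta-F(w))$. The set $\D$ is compact and convex. It consists of the coherent books, equivalently of the books which extend to a state \cite{MuBook,KuMu}. If ${\bf A}$ is finitely presented, $\D$ is a polytope with rational vertices, by Lemma \ref{lem:triang}(1).

Let $K$ be the convex cone, containing $0$, generated by the vectors $F(w)-\beta$. We attach two integers to $\beta$:
$$
d(\beta)=\dim(K-K),\qquad e(\beta)=\dim(K\cap-K).
$$
They are the dimensions of the least linear space containing $K$ and of the largest one contained in it, so $0\leq e(\beta)\leq d(\beta)\leq k$. For ${\bf A}=\free_n$, the equivalence of (1) and (2) below is \cite[Theorem 3.4]{Fl}.

\begin{prop}\label{prop:geo}
Let $\beta$ be a book on a finite list $\Phi$ in an MV-algebra. The following conditions are equivalent:
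\begin{enumerate}
\item $\beta$ is strictly coherent;
\item $\beta\in\relint\D$;
\item $e(\beta)=d(\beta)$.
\end{enumerate}
\end{prop}
\begin{proof}
$(1)\Rightarrow(2)$. If $\beta\notin\relint\D$, then $\{\beta\}$ and $\D$ can be properly separated \cite[Theorems 11.1 and 11.3]{Rock}. That is, for some $\sigma$ we have $\sigma\cdot(\beta-\gamma)\leq0$ for all $\gamma\in\D$, with strict inequality for at least one $\gamma$. As $\D=\conv F(X_{\bf A})$, the inequality is strict at some point $F(w)$. The stakes $\sigma$ violate strict coherence.

\noindent$(2)\Rightarrow(3)$. The set $\D-\beta$ is a neighbourhood of $0$ in its linear span, so $K$ equals that span.

\noindent$(3)\Rightarrow(1)$. By hypothesis $K$ is a linear space. If the balance for $\sigma$ is never positive, the linear form $v\mapsto\sigma\cdot v$ is nonnegative on $K$, and hence vanishes there. So the balance is never negative.
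\end{proof}

\begin{example}\label{ex:tetra}
For $\Phi=(x,y,x\oplus y)$ in $\free_2$, the polytope $\D$ is the tetrahedron with vertices $(0,0,0)$, $(0,1,1)$, $(1,0,1)$, $(1,1,1)$ \cite[Example 3.3]{Fl}. A book on $\Phi$ is strictly coherent iff
\begin{equation}\label{eq:tetra}
\max\{\beta_1,\beta_2\}<\beta_3<\min\{1,\beta_1+\beta_2\}.
\end{equation}
The coherent book $\beta=(1/2,1/2,1)$ lies inside a facet. For it, $K$ is a half-space, $d(\beta)=3$ and $e(\beta)=2$.
\hfill$\Box$
\end{example}

\section{Strict coherence, faithful states and endomorphisms.}\label{sec:states}

We first deal with the existence of faithful extensions. When $X_{\bf A}$ is metrizable, the next proposition can also be read off from Riedel's theorem \cite[Theorem 2.3]{Rie}.

\begin{prop}\label{prop:faithful}
Let ${\bf A}$ be an MV-algebra which has a faithful state. A finite book on ${\bf A}$ is strictly coherent iff it extends to a faithful state of ${\bf A}$.
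\end{prop}
\begin{proof}
Let $t$ be faithful and let $\gamma=(t(a_1),\ldots,t(a_k))\in\D$. If $\beta\in\relint\D$, then $(\beta-\varepsilon\gamma)/(1-\varepsilon)$ belongs to $\D$ for small $\varepsilon>0$, and so extends to a state $s$. The faithful state $\varepsilon t+(1-\varepsilon)s$ extends $\beta$.

Conversely, let $\mu$ be the measure of a faithful extension of $\beta$. Every balance is a continuous function with $\mu$-integral $0$. If it is negative somewhere, it is negative on a set of positive measure, and must therefore be positive somewhere else.
\end{proof}

\begin{remark}
Finiteness of the book is needed even in $\free_1$. Take $a_0,a_1,\ldots\in\free_1$ with pairwise disjoint supports, each attaining the value $1$, and give $a_j$ the price $2^{-j}$ for $j\geq1$. Every finite part of this book is strictly coherent, since its polytope is the simplex spanned by $0$ and the unit vectors. But additivity forces every state extending the whole book to vanish at $a_0$.
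\end{remark}

On a finitely presented algebra, the following states are the analogues of $\lambda$.

\begin{definition}
A state $t$ of $\M(\Pol)$ is {\em piecewise uniform} if its measure has the form $\mu=\sum_Tc_T\mu_T$. Here $T$ ranges over the maximal simplexes of a triangulation $\Delta$ of $\Pol$, $\mu_T$ is the uniform probability measure on $T$, and the $c_T$ are positive rationals with sum $1$.
\end{definition}

Such a measure keeps this form when $\Delta$ is subdivided, because simplexes with the same affine hull have a rational ratio of volumes. We may thus assume that any finitely many given elements $f$ of $\M(\Pol)$ are affine on the simplexes of $\Delta$. Then $t(f)=\sum_Tc_Tf(b_T)$, where $b_T$ is the barycentre of $T$. It follows that $t$ is rational-valued and faithful. In particular, Proposition \ref{prop:faithful} applies to every $\M(\Pol)$. For rational books it can be refined.

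\begin{prop}\label{prop:uniform}
A finite rational book on $\M(\Pol)$ is strictly coherent iff it extends to a piecewise uniform state.
\end{prop}
\begin{proof}
Sufficiency follows from Proposition \ref{prop:faithful}. Let $S\subseteq\D\cap\Q^k$ be the set of books on $\Phi$ which have a piecewise uniform extension. Passing to common subdivisions shows that $S$ is closed under rational convex combinations. Each $F(x)$ is in the closure of $S$, since almost all the weight may be put on a small simplex containing $x$. So $\conv S$ is dense in $\D$, and hence contains $\relint\D$ \cite[Theorem 6.3]{Rock}. A rational point of $\conv S$ is a convex combination of affinely independent points of $S$. The weights are then rational, and the point belongs to $S$.
\end{proof}

Our aim now is to keep the state fixed and vary an endomorphism instead. For the next two lemmas, let $\Pol$ be a connected polyhedron of constant index $q$ with more than one point. Let $\mu$ be the measure of a piecewise uniform state, with triangulation $\Delta$. Each maximal simplex $T$ has positive dimension. We fix coordinates $\xi_T$ as in Lemma \ref{lem:chart}; in these coordinates, the restriction of $\mu$ to $T$ is a positive rational multiple of Lebesgue measure.

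A {\em box} in $T$ is a set $B\subseteq\relint T$ such that $\xi_T(B)$ is a product of nondegenerate closed intervals with rational endpoints. Note that $\relb B$ is the boundary of $B$ in $\Pol$. We call a $\Z$-map $\eta:B\to\Pol$ {\em admissible} if it fixes $\relb B$ pointwise and $B\subseteq\eta(B)$. We shall use two observations.
\begin{itemize}
\item[(A)] Given admissible maps on finitely many pairwise disjoint boxes, their common extension by the identity is a $\Z$-map of $\Pol$ onto $\Pol$. Indeed, the pieces agree along the boundaries, and every box is covered by its own image.
\item[(B)] If $B$ is a box in $T$, the image of any continuous map $B\to T$ fixing $\relb B$ pointwise contains $B$. Otherwise, radial projection from an omitted point of $\relint B$ would yield a retraction of $B$ onto $\relb B$.
\end{itemize}

The first lemma moves almost all the mass of a box to a prescribed place. The difficulty is that the path to that place may cross vertices of large denominator, and that $\Pol$ need not admit any constant $\Z$-map into itself.

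\begin{lem}\label{lem:transport}
Let $U$ be a nonempty convex open subset of $\relint T'$, where $T'$ is a maximal simplex of $\Delta$. There is a finite set $Z\subseteq\Pol$ such that, for every box $B$ disjoint from $Z$ and every $\varepsilon>0$, some admissible $\eta:B\to\Pol$ satisfies $\mu(B\setminus\eta^{-1}(U))<\varepsilon$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:chart}(2) there is $N_0$ such that, for every multiple $N\geq N_0$ of $q$, the set $U$ and each maximal simplex contain a point with denominator dividing $N$. Let $Z$ be the finite set of rational points of $\Pol$ with denominator less than $N_0$.

Let $B$ be a box in $T_0$, disjoint from $Z$. As $\Pol$ is connected, there are maximal simplexes $T_0,T_1,\ldots,T_p=T'$ and vertices $v_i\in T_{i-1}\cap T_i$ for $1\leq i\leq p$. Repetitions are allowed, so we may assume $p\geq1$. Let $N_1\geq2$ be a common multiple of $\den(v_1),\ldots,\den(v_p)$. The rationals whose reduced denominator is a multiple of $N_1$ are dense, as they include all $(1+jN_1)/N_1^{l}$ with $j\in\Z$ and $l\geq1$. Using such rationals as endpoints, choose boxes $B_1,\ldots,B_{p+1}$ inside $B_0=B$ with
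$$
B_{i+1}\subseteq\relint B_i\quad(0\leq i\leq p),\qquad\mu(B\setminus B_{p+1})<\varepsilon .
$$
For $i\geq1$, each point of $\relb B_i$ has one of these endpoints among its coordinates. By Lemma \ref{lem:chart}(1), each rational point of $\relb B_i$ thus has denominator divisible by $N_1$.

Put $S_i=B_i\setminus\relint B_{i+1}$ for $0\leq i\leq p$. Take a regular triangulation of $B$ in which all the sets $B_i$, $\relb B_i$ and $S_i$ are unions of simplexes. The denominator of each vertex $x$ is a multiple of $q$ and is at least $N_0$. We can therefore choose a point $\eta(x)$, with denominator dividing $\den(x)$, so that
$$
\begin{array}{ll}
\eta(x)=x&\text{if }x\in\relb B_0,\\[2pt]
\eta(x)=v_i&\text{if }x\in\relb B_i,\ 1\leq i\leq p,\\[2pt]
\eta(x)\in T_i&\text{if }x\in(\relint B_i)\setminus B_{i+1},\ 0\leq i\leq p,\\[2pt]
\eta(x)\in U&\text{if }x\in B_{p+1}.
\end{array}
$$
Lemma \ref{lem:triang}(2) extends $\eta$ to a $\Z$-map on $B$. All vertices in $S_i$ are sent into $T_i$, and all vertices in $B_{p+1}$ into $U$. By convexity, $\eta(S_i)\subseteq T_i$ and $\eta(B_{p+1})\subseteq U$. Thus $\eta$ takes values in $\Pol$ and satisfies the required estimate.

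Finally, $\eta$ is the identity on $\relb B_0$ and is constantly $v_1$ on $\relb B_1$. The map which equals $\eta$ on $S_0$ and $v_1$ on $B_1$ is therefore a continuous map $B\to T_0$ with image $\eta(S_0)$. By (B) this image contains $B$, so $\eta$ is admissible.
\end{proof}

Lemma \ref{lem:transport} will give the prices only approximately. The second lemma removes any small rational error. It rests on the fact that integer dilations of the argument preserve integrality of coefficients.

\begin{lem}\label{lem:correct}
Let $B$ be a box in a maximal $m$-simplex $T$. There is $\delta>0$ such that, for every $c\in\Q^m$ with $\|c\|\leq\delta$, some admissible map $\eta:B\to T$ satisfies
$$
\int_B(\xi_T\circ\eta-\xi_T)\dmu=c.
$$
\end{lem}
\begin{proof}
By Lemma \ref{lem:chart}(3) we may work in the coordinates $y=\xi_T(x)$. Choose an integer $\rho\geq1$ such that all points at distance at most $1/\rho$ from $B$ lie in $T$, and let
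$$
g(y)=\max\bigl\{0,\ \min\{y_1,\ldots,y_m,\,1-\rho y_1,\ldots,1-\rho y_m\}\bigr\}.
$$
This function is piecewise affine with integer coefficients, vanishes outside $(0,1)^m$, and satisfies $0\leq g\leq1/\rho$. Its Lebesgue integral $I$ is a positive rational. The box $B$ contains a cube $Q=(z_0+[0,1]^m)/M_0$, with $z_0\in\Z^m$ and $M_0$ a positive integer. Let $\delta=\mu(Q)I$, again a positive rational.

Since $m\geq1$, each rational $b\in[0,1]$ can be written as $j/M^m$ with integers $M\geq1$ and $0\leq j\leq M^m$. Cut $Q$ into $M^m$ cubes $(z+[0,1]^m)/(MM_0)$ with $z\in\Z^m$, select $j$ of them, and let $g_b$ be the sum of the corresponding functions $g(MM_0y-z)$. Then $g_b$ is a $\Z$-map which vanishes outside the interior of $Q$, and
$$
0\leq g_b\leq1/\rho,\qquad\int_Bg_b\dmu=j\,\frac{\mu(Q)}{M^m}\,I=b\delta .
$$
Let the $i$-th coordinate of $\eta(y)$ be $y_i+\mathrm{sgn}(c_i)\,g_{|c_i|/\delta}(y)$. This defines a $\Z$-map from $B$ to $T$ with the required integral. It fixes $\relb B$ pointwise, so it is admissible by (B).
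\end{proof}

\begin{prop}\label{prop:rational}
Let $\Pol$ be connected and of constant index, and let $t$ be a piecewise uniform state of $\M(\Pol)$. For every finite rational strictly coherent book $\beta$ on $\M(\Pol)$ there is an injective endomorphism $h$ such that $t\circ h$ extends $\beta$.
\end{prop}
\begin{proof}
If $\Pol$ is a point, so is $\D$, and the identity will do. Assume otherwise. Let $\mu$ and $\Delta$ be the measure and the triangulation of $t$, with $F$ affine on every simplex of $\Delta$. We must find a $\Z$-map $\eta$ of $\Pol$ onto itself with $\int F\circ\eta\dmu=\beta$.

Let $V$ be the linear span of the differences $F(x)-F(y)$, that is, the direction space of the affine hull of $\D$. On a maximal simplex $T$, the map $F$ differs by a constant from $M_T\xi_T$, for some rational matrix $M_T$. Any two points of the connected polyhedron $\Pol$ are joined by a finite sequence of points in which consecutive terms share a maximal simplex. Hence
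\begin{equation}\label{eq:V}
V=\sum_T\mathrm{im}\,M_T .
\end{equation}

\noindent{\em Step 1: reserving boxes for the correction.} Choose a box $B_T$ in each maximal simplex $T$. Let $E$ be their union, $\alpha=\mu(E)$, and $\gamma_0=\alpha^{-1}\int_EF\dmu\in\D$. Since $\beta\in\relint\D$ and $\|\beta-\gamma_0\|\leq1$, the boxes can be taken so small that
$$
\gamma=\beta+\frac{\alpha}{1-\alpha}(\beta-\gamma_0)
$$
belongs to $\D$. Write $\gamma=\sum_{j=1}^p\kappa_jF(y_j)$, with $y_j\in\Pol$ and positive weights $\kappa_j$ of sum $1$. Then
\begin{equation}\label{eq:split}
\beta=\int_EF\dmu+(1-\alpha)\sum_{j=1}^p\kappa_jF(y_j).
\end{equation}
By \eqref{eq:V}, the rational linear map $(c_T)_T\mapsto\sum_TM_Tc_T$ has image $V$. It thus has a linear right inverse on $V$ which preserves rationality. Applying Lemma \ref{lem:correct} to each $B_T$, we obtain $\delta>0$ such that every $v\in V\cap\Q^k$ with $\|v\|<\delta$ can be written as
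\begin{equation}\label{eq:correct}
v=\sum_T\int_{B_T}(F\circ\eta_T-F)\dmu
\end{equation}
for suitable admissible maps $\eta_T:B_T\to T$. Fix $\varepsilon>0$ with $(2p+3)\varepsilon<\delta$.
\vspace{.2cm}

\noindent{\em Step 2: approximating the book.} For each $j$, choose a nonempty convex open subset $U_j$ of the relative interior of a maximal simplex, on which $\|F-F(y_j)\|<\varepsilon$. Let $Z$ be the union of the finite sets given by Lemma \ref{lem:transport} for $U_1,\ldots,U_p$. The open set
$$
O=\Bigl(\bigcup_T\relint T\Bigr)\setminus(E\cup Z)
$$
has measure $1-\alpha$. By slightly shrinking the cubes of fine grids, we find finitely many pairwise disjoint boxes in $O$, each of measure less than $\varepsilon$, whose total measure exceeds $1-\alpha-\varepsilon$. List them in any order. Cut the list into $p$ consecutive groups, possibly empty, so that for each $j$ the first $j$ groups have total measure within $\varepsilon$ of $(1-\alpha)(\kappa_1+\cdots+\kappa_j)$. The union $W_j$ of the $j$-th group then satisfies
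$$
|\mu(W_j)-(1-\alpha)\kappa_j|\leq2\varepsilon .
$$
Apply Lemma \ref{lem:transport}, with target $U_j$, to each box of the $j$-th group, so that the exceptional sets of all the boxes have total measure less than $\varepsilon$. Let $\eta_0:\Pol\to\Pol$ be the extension of these maps by the identity. As $F$ takes values in $[0,1]^k$, we have
$$
\sum_{j=1}^p\int_{W_j}\|F\circ\eta_0-F(y_j)\|\dmu\leq2\varepsilon .
$$
Moreover $\eta_0$ is the identity on $E$, and the complement of $E\cup W_1\cup\cdots\cup W_p$ has measure less than $\varepsilon$. Comparison with \eqref{eq:split} gives
$$
\Bigl\|\beta-\int F\circ\eta_0\dmu\Bigr\|\leq2p\varepsilon+2\varepsilon+\varepsilon<\delta .
$$

\noindent{\em Step 3: removing the error.} Let $v=\beta-\int F\circ\eta_0\dmu$. The coordinates of $F\circ\eta_0$ belong to $\M(\Pol)$ and $t$ is rational-valued, so $v$ is rational. It lies in $V$, being a difference of two points of $\D$. Choose maps $\eta_T$ as in \eqref{eq:correct}, and let $\eta$ agree with $\eta_T$ on each $B_T$ and with $\eta_0$ elsewhere. By (A), $\eta$ is a $\Z$-map of $\Pol$ onto $\Pol$, and
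$$
\int F\circ\eta\dmu=\int F\circ\eta_0\dmu+v=\beta .
$$
The endomorphism $h:f\mapsto f\circ\eta$ is as required.
\end{proof}

The {\em rank} of a book $\beta$ is the dimension of the $\Q$-linear span of $1,\beta_1,\ldots,\beta_k$. It is at most $k+1$, and it equals $1$ iff $\beta$ is rational. We can now prove the main theorem.

\begin{thm}\label{thm:main}
Let $\Pol$ be a connected polyhedron of constant index, let $t$ be a piecewise uniform state of $\M(\Pol)$, and let $\beta$ be a finite book of rank $r$ on $\M(\Pol)$. The following conditions are equivalent:
\begin{enumerate}
\item $\beta$ is strictly coherent;
\item $\beta$ extends to a faithful state;
\item There are injective endomorphisms $h_1,\ldots,h_r$ of $\M(\Pol)$ such that $\beta$ extends to a convex combination of $t\circ h_1,\ldots,t\circ h_r$.
\end{enumerate}
No convex combination of fewer than $r$ states of the form $t\circ h$ extends $\beta$.
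\end{thm}
\begin{proof}
If $h$ is injective then $t\circ h$ is faithful, which gives $(3)\Rightarrow(2)$. Proposition \ref{prop:faithful} gives $(2)\Rightarrow(1)$.

\noindent$(1)\Rightarrow(3)$. Let $1,\omega_1,\ldots,\omega_{r-1}$ be a basis of the $\Q$-linear span of $1,\beta_1,\ldots,\beta_k$. Then $\beta=\pi(\omega)$ for an affine map $\pi:\R^{r-1}\to\R^k$ with rational coefficients. The affine hull of $\D$ is defined by rational equations. Each of them holds at $\pi(\omega)$ and so, by the linear independence of the basis, on the whole image of $\pi$. Hence $\pi^{-1}(\relint\D)$ is an open neighbourhood of $\omega$. It contains an $(r-1)$-simplex with rational vertices to which $\omega$ belongs. The images of the $r$ vertices are rational strictly coherent books, and $\beta$ is a convex combination of them. Apply Proposition \ref{prop:rational} to each.

For the last assertion, suppose that $\beta$ extends to a convex combination of $r'$ rational-valued states. Then $1,\beta_1,\ldots,\beta_k$ lie in the $\Q$-linear span of the $r'$ weights, so $r\leq r'$.
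\end{proof}

The Lebesgue state of $\free_n$ is piecewise uniform. Writing $f_\varphi$ for the function defined by a formula $\varphi$, and $\vdash$ for provability in \luk\ logic, we obtain the statement announced in the introduction.

\begin{cor}\label{cor:free}
A rational book $\beta$ on formulas $\varphi_1,\ldots,\varphi_k$ in the variables $x_1,\ldots,x_n$ is strictly coherent iff there are formulas $\psi_1,\ldots,\psi_n$ in the same variables such that:
\begin{enumerate}
\item For every formula $\chi(x_1,\ldots,x_n)$, if $\vdash\chi(\psi_1,\ldots,\psi_n)$ then $\vdash\chi$;
\item $\beta_i=\int_{[0,1]^n}f_{\varphi_i(\psi_1,\ldots,\psi_n)}(x)\,{\rm d}x$ for $i=1,\ldots,k$.
\end{enumerate}
\end{cor}
\begin{proof}
The endomorphisms of $\free_n$ are given by substitutions, and (1) expresses injectivity. Apply Theorem \ref{thm:main} with $r=1$.
\end{proof}

\begin{example}
On the events of Example \ref{ex:tetra}, $\lambda$ gives the book $(1/2,1/2,5/6)$. The substitution $x\mapsto x\odot x$, $y\mapsto y\odot y$ turns it into $(1/4,1/4,11/24)$. By Corollary \ref{cor:free}, the books which arise in this way from injective substitutions in two variables are precisely the rational solutions of \eqref{eq:tetra}. Automorphisms would not suffice: they all preserve $\lambda$ \cite{Mu95,Pa}, and so yield only the first book.
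\hfill$\Box$
\end{example}

The hypotheses on $\Pol$ in Theorem \ref{thm:main} cannot be weakened, even if arbitrary faithful states and noninjective endomorphisms are allowed.

\begin{thm}\label{thm:converse}
For a finitely presented MV-algebra $\M(\Pol)$, the following conditions are equivalent:
\begin{enumerate}
\item $\Pol$ is connected and has constant index;
\item For every piecewise uniform state $t$, every finite rational strictly coherent book extends to $t\circ h$ for some injective endomorphism $h$;
\item There is a faithful state $t$ such that every rational strictly coherent book on one event extends to $t\circ h$ for some endomorphism $h$.
\end{enumerate}
\end{thm}
\begin{proof}
Proposition \ref{prop:rational} is $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is clear. Assume (3), and let $\mu$ be the measure of $t$. If $f\in\M(\Pol)$ takes both values $0$ and $1$, every price in $(0,1)$ is strictly coherent for $f$. So every rational in $(0,1)$ equals $t(f\circ\eta)$ for some $\Z$-map $\eta:\Pol\to\Pol$.

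Suppose that $\Pol$ is disconnected, and let $f\in\M(\Pol)$ be the characteristic function of a component. Each $f\circ\eta$ is the characteristic function of a union of components. Thus $t(f\circ\eta)$ takes only finitely many values, a contradiction.

Suppose that the index is not constant. Then a triangulation of $\Pol$ has maximal simplexes $T,T'$ such that $q_{T'}$ does not divide $q_T$. We claim that $\eta(T)\cap\relint T'=\emptyset$ for every $\Z$-map $\eta:\Pol\to\Pol$. Otherwise $U=\eta^{-1}(\relint T')\cap\relint T$ is a nonempty open subset of the affine hull of $T$. For each rational $x\in U$, the integer $q_{T'}$ divides $\den(\eta(x))$, and hence $\den(x)$. By Lemma \ref{lem:chart}(2) it divides $q_T$, which is false.

Now take a nonzero $f\in\M(\Pol)$ vanishing outside the open set $\relint T'$. Replacing $f$ by $f\oplus\cdots\oplus f$, we may assume that it attains $1$; it takes the value $0$ on $T$. By the claim, $f\circ\eta$ vanishes on $T$ for every $\eta$, so $t(f\circ\eta)\leq1-\mu(T)$. Since $t$ is faithful, $\mu(T)>0$. Rationals close to $1$ are therefore missed, again a contradiction.
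\end{proof}

\section{Strict coherence, provability and computational complexity.}\label{sec:log}

An {\em instance} consists of \luk\ formulas $\theta,\varphi_1,\ldots,\varphi_k$ in variables $x_1,\ldots,x_n$, together with rational prices $\beta_1,\ldots,\beta_k\in[0,1]$ written in binary. The $\varphi_i$ are the events, and $\theta$ axiomatizes a background theory. So the valuations are the points of $\Pol=\{x\in[0,1]^n\mid f_\theta(x)=1\}$, and the book is a book on $\M(\Pol)$. An instance is {\em free} if $\theta$ is the constant $1$; this is the setting of \cite{Fl}. If $\Pol=\emptyset$, we read the definition of strict coherence literally. It then holds vacuously, in agreement with $e(\beta)=d(\beta)=0$. Our lower bounds use only satisfiable $\theta$.

The next lemma uses the bound on denominators that underlies Mundici's analysis of satisfiability \cite{Mu87}, together with Carath\'eodory's theorem, as in the treatment of plain coherence \cite{BF,FLN}.

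\begin{lem}\label{lem:NP}
Given an instance and an integer $j$ with $1\leq j\leq k$, each of the conditions $d(\beta)\geq j$ and $e(\beta)\geq j$ is in {\rm NP}.
\end{lem}
\begin{proof}
Let $\ell$ be the total length of the formulas. Each binary connective is affine on either side of one of the lines $x+y=1$ and $x=y$. Choose a closed side for every occurrence of a binary connective. Inductively, this assigns to each occurrence of a subformula an affine function with integer coefficients, in which the coefficient of each variable is bounded in absolute value by the length of the subformula. The chosen sides, the inequalities $0\leq x_i\leq1$ and the requirement that $\theta$ have value $1$ become integer linear constraints, whose matrix has entries bounded by $\ell$. They define a possibly empty polytope on which $F$ is affine, and $\Pol$ is the union of the polytopes so obtained. By Cramer's rule their vertices belong to
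$$
W=\{x\in\Pol\cap\Q^n\mid\den(x)\leq n!\,\ell^n\}.
$$
Hence $K$ is generated by the vectors $u(x)=F(x)-\beta$ with $x\in W$. Points of $W$ have polynomial size. Membership in $W$ can be tested, and $u(x)$ computed, in polynomial time, since all subformulas take values in $\frac{1}{\den(x)}\Z$ at $x$.

A certificate for $d(\beta)\geq j$ consists of $j$ points of $W$ whose vectors $u(x)$ are linearly independent.

We claim that $e(\beta)\geq j$ iff there are $z_1,\ldots,z_p\in W$, with $j\leq p\leq j+k$, such that $u(z_1),\ldots,u(z_j)$ are linearly independent and $-u(z_1)-\cdots-u(z_j)$ is a nonnegative combination of $u(z_{j+1}),\ldots,u(z_p)$. These conditions can be checked in polynomial time by linear programming, so the claim completes the proof.

If such points exist, then $-u(z_i)\in K$ for each $i\leq j$, whence $e(\beta)\geq j$. Conversely, write a vector $v\in K\cap-K$ as $\sum_xc_xu(x)$ with all $c_x>0$. For each $x$ in the sum,
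$$
-c_xu(x)=-v+\sum_{x'\neq x}c_{x'}u(x')\in K.
$$
So $K\cap-K$ is spanned by the generators which belong to it. If $e(\beta)\geq j$, choose $j$ independent ones. The opposite of their sum lies in $K$, and by Carath\'eodory's theorem for cones it is a nonnegative combination of at most $k$ generators.
\end{proof}

Given a boolean formula $\chi$ in conjunctive normal form (CNF), choose a new variable $x_0$ and put
$$
\chi^*=x_0\odot\bigodot_{C}\ \bigoplus_{z\in C}(z\odot z),
$$
where $C$ ranges over the clauses of $\chi$ and $z$ over their literals.

\begin{lem}\label{lem:star}
If $\chi$ is unsatisfiable, $\chi^*$ has value $0$ under every $[0,1]$-valuation. If $\chi$ is satisfiable, $\chi^*$ takes both values $0$ and $1$ under $\{0,1\}$-valuations.
\end{lem}
\begin{proof}
Under $\{0,1\}$-valuations, $\chi^*$ agrees with the conjunction of $x_0$ and $\chi$. This proves the second assertion. If $\chi^*$ is positive under some valuation, every clause has a literal of value greater than $1/2$. Making true exactly the variables of value greater than $1/2$ then satisfies $\chi$.
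\end{proof}

The formulas in the logical characterization of \cite[Theorem 5.5]{Fl} are computable, but no bound on their size is given. The following characterization is polynomial, and it covers all finitely presented algebras.

\begin{thm}\label{thm:logic}
There is a polynomial-time algorithm which, given an instance with $k$ events, produces \luk\ formulas $\Pi^d_1,\ldots,\Pi^d_k$ and $\Pi^e_1,\ldots,\Pi^e_k$ for which the following conditions are equivalent:
\begin{enumerate}
\item $\beta$ is strictly coherent;
\item For each $j=1,\ldots,k$, if $\vdash\Pi^e_j$ then $\vdash\Pi^d_j$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{lem:NP} and the Cook--Levin theorem, we can compute in polynomial time a CNF $\chi$ which is satisfiable iff $d(\beta)\geq j$. Put $\Pi^d_j=\neg\chi^*$. By Lemma \ref{lem:star} and the completeness of \luk\ logic, $\vdash\Pi^d_j$ iff $d(\beta)<j$. Define $\Pi^e_j$ in the same way from $e(\beta)$. Since $0\leq e(\beta)\leq d(\beta)\leq k$, condition (2) says that $e(\beta)=d(\beta)$. Now use Proposition \ref{prop:geo}.
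\end{proof}

To show that this is optimal we recall some complexity theory. Completeness will always refer to polynomial-time many-one reductions. The class $\Theta_2^p$ consists of the languages decidable in polynomial time with nonadaptive queries to an NP oracle. The {\em boolean hierarchy} is defined by $\BH_1=\mathrm{NP}$ and $\BH_{m+1}=\{L\setminus L'\mid L\in\mathrm{NP},\,L'\in\BH_m\}$. We use the following facts.
\begin{itemize}
\item[(C1)] $\BH_{2k}$ consists of the unions of $k$ differences of NP languages \cite{Cai}.
\item[(C2)] Consider lists of CNFs, of arbitrary even length, in which the satisfiable formulas precede the unsatisfiable ones. Suppose that a polynomial-time map sends such a list into $L$ iff the number of its satisfiable members is odd. Then $L$ is $\Theta_2^p$-hard (\cite[Theorem 5.2]{Wag}, together with \cite{BuHa}).
\item[(C3)] A language decidable in polynomial time with $m$ nonadaptive NP queries belongs to $\BH_{m+1}$ \cite{KSW}. If $\mathrm{co}\BH_m\subseteq\BH_m$ for some $m$, the polynomial hierarchy collapses \cite{Kad}.
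\end{itemize}

\begin{thm}\label{thm:complexity}
Deciding whether the book of an instance is strictly coherent is:
\begin{enumerate}
\item $\Theta_2^p$-complete, both for all instances and for free instances;
\item $\mathrm{co}\BH_{2k}$-complete for instances with $k$ events, for each fixed $k\geq1$;
\item $\BH_{2k-1}$-complete for free instances with $k$ events, for each fixed $k\geq2$.
\end{enumerate}
The lower bounds hold even if all prices are $1/2$. The assertions on free instances also hold in classical logic, that is, when only $\{0,1\}$-valuations are admitted.
\end{thm}
\begin{proof}
{\em Upper bounds.} The book fails to be strictly coherent iff, for some $j\in\{1,\ldots,k\}$, the condition $d(\beta)\geq j$ holds and $e(\beta)\geq j$ does not. With Lemma \ref{lem:NP} and (C1), this gives the upper bounds in (1) and (2).

For (3), first compute $F(0)\in\{0,1\}^k$. If $F(0)\neq\beta$, then $d(\beta)\geq1$. In this case $\beta$ is strictly coherent iff $e(\beta)\geq1$ and there is no $j\in\{2,\ldots,k\}$ with $d(\beta)\geq j>e(\beta)$. If $F(0)=\beta$, then $\beta$ is a vertex of $[0,1]^k$, hence an extreme point of $\D$, and it is strictly coherent iff $d(\beta)=0$. So the strictly coherent instances form the language
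$$
L\setminus\bigcup_{j=2}^k(L_j\setminus L_j'),
$$
with $L,L_j,L_j'$ defined as follows. When $F(0)\neq\beta$, they express $e(\beta)\geq1$, $d(\beta)\geq j$ and $e(\beta)\geq j$, respectively. When $F(0)=\beta$, they express truth, $d(\beta)\geq1$ and falsity. All are in NP, so the language is in $\BH_{2k-1}$ by (C1). In classical logic the same arguments apply, with $W=\{0,1\}^n$ in Lemma \ref{lem:NP}.
\vspace{.2cm}

\noindent{\em Lower bounds.} Call a list $(\chi_1,\psi_1,\ldots,\chi_m,\psi_m)$ of CNFs {\em good} if $\psi_j$ is satisfiable whenever $\chi_j$ is. For fixed $m$, goodness is $\mathrm{co}\BH_{2m}$-hard by (C1) and the Cook--Levin theorem. A list as in (C2) fails to be good iff it has an odd number of satisfiable members. Since $\Theta_2^p$ is closed under complements, goodness is $\Theta_2^p$-hard when $m$ is unbounded.

Conjoining to $\psi_j$ a copy of $\chi_j$ in new variables does not affect goodness. We may thus assume that $\chi_j$ is satisfiable whenever $\psi_j$ is. A list is then good iff, for each $j$, the formulas $\chi_j$ and $\psi_j$ are both satisfiable or both unsatisfiable. We also assume that all the starred formulas below have pairwise disjoint sets of variables.

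For (2), let $m=k$, take new variables $y_1,\ldots,y_k$ as events, price each at $1/2$, and put
$$
\theta=\bigodot_{j=1}^k\Bigl[\bigl((y_j\odot y_j)\to\chi_j^*\bigr)\odot\bigl((\neg y_j\odot\neg y_j)\to\psi_j^*\bigr)\Bigr].
$$
This formula has value $1$ iff $(1-f_{\psi_j^*})/2\leq y_j\leq(1+f_{\chi_j^*})/2$ for all $j$. By Lemma \ref{lem:star}, $\D$ is a product of $k$ intervals. The $j$-th one is $[0,1]$ if $\chi_j$ and $\psi_j$ are both satisfiable, $\{1/2\}$ if neither is, and $[1/2,1]$ if only $\chi_j$ is. Hence $\beta\in\relint\D$ iff the list is good.

For (1) and (3), let $m=k-1$ and let $\chi_0$ be a further CNF. Consider the free instance with events
$$
\varphi_j=(\chi_0^*\oplus\chi_j^*)\odot\neg\psi_j^*\quad(1\leq j<k),\qquad\varphi_k=\chi_0^*,
$$
all priced at $1/2$. We claim that it is strictly coherent iff $\chi_0$ is satisfiable and the list is good.

If $\chi_0$ is unsatisfiable, then $\varphi_k$ is constantly $0$ and $\beta\notin\D$. If the list is not good, some $\chi_j$ is satisfiable while $\psi_j$ is not. Then $f_{\varphi_j}\geq f_{\varphi_k}$ everywhere, with strict inequality where $\chi_0^*$ has value $0$ and $\chi_j^*$ has value $1$. The stakes $1$ on $\varphi_j$ and $-1$ on $\varphi_k$ violate strict coherence.

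Suppose finally that $\chi_0$ is satisfiable and the list is good. Let $J$ be the set of those $j\in\{1,\ldots,k-1\}$ for which $\chi_j$ and $\psi_j$ are unsatisfiable. For $j\in J$ we have $f_{\varphi_j}=f_{\varphi_k}$. The remaining events, including $\varphi_k$, can be given arbitrary values in $\{0,1\}$ simultaneously, by Lemma \ref{lem:star} and the disjointness of the variables. Therefore
$$
\D=\{y\in[0,1]^k\mid y_j=y_k\text{ for all }j\in J\},
$$
and $\beta$ lies in its relative interior. This proves the claim, and the same proof works for $\{0,1\}$-valuations.

By the definition of $\BH_{2k-1}$, the conjunction of satisfiability with goodness of a list of $k-1$ pairs is $\BH_{2k-1}$-hard. This gives (3). Fixing a satisfiable $\chi_0$ and letting $k$ vary gives (1).
\end{proof}

\begin{cor}\label{cor:optimal}
The following statements hold:
\begin{enumerate}
\item Strict coherence of free instances is in {\rm NP} iff $\mathrm{NP}=\mathrm{coNP}$.
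\item Let $k\geq1$. Unless the polynomial hierarchy collapses, no polynomial-time algorithm decides the strict coherence of all instances with $k$ events by means of fewer than $2k$ nonadaptive tests of provability in \luk\ logic.
\end{enumerate}
\end{cor}
\begin{proof}
(1) follows from Theorem \ref{thm:complexity}(1), since $\Theta_2^p=\mathrm{NP}$ iff $\mathrm{NP}=\mathrm{coNP}$. For (2), recall that provability is in coNP \cite{Mu87}. By (C3), such an algorithm would place a $\mathrm{co}\BH_{2k}$-complete language in $\BH_{2k}$, and the hierarchy would collapse.
\end{proof}

\section{Conclusion.}

Finite strictly coherent books extend to faithful states in every MV-algebra which has one. In a finitely generated free algebra, a rational strictly coherent book can moreover be obtained by averaging truth values uniformly, after a reinterpretation of the variables which adds no theorems. Among the nontrivial finitely presented algebras, a single faithful state has this universal role exactly when the polyhedron is connected and has constant index.

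On the computational side, strict coherence of rational books is harder than coherence unless $\mathrm{NP}=\mathrm{coNP}$. Coherence asks for one state extending the book. Strict coherence asks that two dimensions be equal, and short certificates bound each of them only from below.

Two questions remain. Our construction gives no useful bound on the length of the formulas in Corollary \ref{cor:free}, and we do not know how short they can be made. It would also be of interest to describe the books which extend to a state $t\circ h$ when the polyhedron fails the conditions of Theorem \ref{thm:converse}.

\end{document}
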